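# On the Elicitability of the Mode of a Gaussian Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistical functional is elicitable if it is the unique minimizer of some expected loss. The mode is not elicitable in general, and Dearborn and Frongillo showed that it cannot be computed from any finite-dimensional identifiable functional, even for mixtures of Gaussians with a common variance. We ask for which sets of component means the mode of such a mixture is elicitable. We show that this happens exactly when the components do not form a complete family in the sense of Lehmann and Scheffé, and that a bounded loss exists exactly when they are not boundedly complete. Thus the mode is elicitable if the means lie on a grid, however fine, but not if they range over an interval, however short. For unit variance and means $\pm\sqrt{cj}$, $j=1,2,\dots$, a bounded loss exists if and only if $c\ge 4\pi$.

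## 1 Introduction

Comparing forecasts of a statistical functional, or estimating it by empirical risk minimization, calls for a loss function whose expectation is minimized at the value of the functional (Gneiting 2011). Such a loss is said to *elicit* the functional. The zero-one loss elicits the mode of a discrete distribution (Gneiting 2017). For densities, the known results are negative. Heinrich (2014) showed that the mode is not elicitable, using densities with a tall peak of little mass. Heinrich-Mertsching and Fissler (2022) extended this to densities with a single local maximum, using densities that are nearly flat. Both arguments exploit a discontinuity of the mode.

Dearborn and Frongillo (2020) studied indirect elicitation, and proved that the mode is not a function of any finite-dimensional identifiable functional. Their proof uses a very small class: mixtures of Gaussians with a common variance and equally spaced means. Their conclusion does not rule out direct elicitation on this class, since they prove the same conclusion for the modal interval, which is elicitable. The earlier arguments do not settle the matter either, as these mixtures cannot have narrow peaks or sharp edges. We therefore ask: *for which sets of means is the mode of a Gaussian mixture elicitable?*

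Our main result answers this question for every set of means. The mode is elicitable if and only if some nonzero statistic has expectation zero under every component, that is, if and only if the components are not *complete* (Theorem 1). No regularity of the loss is assumed, and the same criterion holds for other log-concave exponential families. Theorems 2 and 3 turn it into explicit conditions on the means.

One direction gives, to our knowledge, the first infinite-dimensional mixture classes on which a continuously varying mode is elicitable. They include the Gaussian class used by Dearborn and Frongillo. The other direction strengthens the known impossibility results: the mode is not elicitable even for mixtures of three unit-variance Gaussians with means in an arbitrarily short interval. These densities are strictly log-concave and their mode varies continuously, so discontinuity is not the real obstacle.

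The main step is a converse to the observation of Rosenblatt (1956) that a density has no unbiased estimator over a rich class. We show that a single nontrivial unbiased estimator of zero yields an unbiased estimator of the density at every point. We close with consequences for the modal interval and for estimation, and with open questions.

## 2 Setting

Let $\mathcal Y\subseteq\mathbb R$ be an open interval and $\mathcal P$ a class of densities on $\mathcal Y$. A *property* is a map $\Gamma:\mathcal P\to\mathcal Y$. A *statistic* is a measurable function on $\mathcal Y$ that is integrable under every $p\in\mathcal P$.

**Definition 1 (Elicitation).** A loss is a function $L:\mathcal Y\times\mathcal Y\to\mathbb R$ such that each $L(r,\cdot)$ is a statistic. It is *bounded* if each $L(r,\cdot)$ is bounded. It *elicits* $\Gamma$ on $\mathcal P$ if, for all $p\in\mathcal P$, the unique minimizer of $r\mapsto E_pL(r,Y)$ is $\Gamma(p)$.

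**Definition 2 (Identification).** A property $\Gamma$ is *identifiable* on $\mathcal P$ if there are statistics $V(r,\cdot)$ such that, for all $p\in\mathcal P$, we have $E_pV(r,Y)=0$ exactly when $r=\Gamma(p)$.

Our classes consist of mixtures of the following components.

**Definition 3 (Components).** Let $b:\mathcal Y\to(0,\infty)$ be smooth with $(\log b)''<0$, and let $\Lambda\subseteq\mathbb R$ have at least two elements. The *components* are the densities
$$g_\lambda(y)\propto b(y)e^{\lambda y},\qquad \lambda\in\Lambda ,$$
which we assume to exist and to tend to zero at both ends of $\mathcal Y$. We write $\mathcal Q_\Lambda$ for the class of finite mixtures of components that have a unique global maximizer. This maximizer is the *mode*.

The leading example is the *Gaussian case*, in which $\mathcal Y=\mathbb R$ and $g_\lambda(y)=\varphi(y-\lambda)$, with $\varphi$ the standard normal density. Any other common variance reduces to this one by scaling. Gamma densities with a common shape parameter greater than one are another example. In general, $g_\lambda$ has a single critical point $m_\lambda$. It satisfies $g_\lambda''(m_\lambda)<0$ and increases strictly with $\lambda$.

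The last notion we need is due to Lehmann and Scheffé (1950).

**Definition 4 (Completeness).** A statistic $Z$ is *null* if $\int Zg_\lambda=0$ for all $\lambda\in\Lambda$. The components are *complete* if every null statistic vanishes almost everywhere, and *boundedly complete* if every bounded null statistic does.

For example, the Gaussians with means in an interval are complete. Those with means in the grid $h\mathbb Z$ are not even boundedly complete, since $\sin(\pi y/h)$ is null. A finite family is never boundedly complete.

## 3 Characterization

We begin with the grid, where a loss can be written down. Let
$$k_h(y)=\frac h{2\pi}\int_{-\pi/h}^{\pi/h}e^{\xi^2/2}\cos(\xi y)\,d\xi ,$$
which is a deconvolution kernel of the kind studied by Stefanski and Carroll (1990).

**Lemma 1.** *In the Gaussian case, for any $h>0$, the mode is elicited on $\mathcal Q_{h\mathbb Z}$ by the bounded loss*
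$$L_h(r,y)=-\sum_{j\in\mathbb Z}\varphi(r-jh)\,k_h(y-jh).\tag{1}$$

*Proof.* Under $g_\lambda$, the expectation of $\cos(\xi(Y-jh))$ is $e^{-\xi^2/2}\cos(\xi(\lambda-jh))$. For $\lambda\in h\mathbb Z$, the expectation of $k_h(Y-jh)$ is therefore one if $\lambda=jh$, and zero otherwise. Hence $E_pL_h(r,Y)=-p(r)$ for every mixture $p$. ∎

The proof of Theorem 2 of Dearborn and Frongillo (2020) allows any sufficiently large spacing of the means, so it applies to $\mathcal Q_{h\mathbb Z}$. On this class the mode thus behaves as the modal interval does in their paper. It is elicitable, but it is not a function of any finite-dimensional identifiable property.

Lemma 1 estimates each mixture weight without bias. Our main result shows that the existence of one nontrivial null statistic is enough, and that it is also necessary.

**Theorem 1.** *For components as in Definition 3, the following are equivalent.*

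*(a) The mode is elicitable on $\mathcal Q_\Lambda$.*

*(b) The mode is elicitable on the members of $\mathcal Q_\Lambda$ with at most three components.*

*(c) The components are not complete.*

*(d) For every $x\in\mathcal Y$ there is a statistic $K_x$ with $E_pK_x(Y)=p(x)$ for all finite mixtures $p$.*

*The equivalence remains true if the losses in (a) and (b) and the statistics in (d) are required to be bounded, and "complete" is replaced by "boundedly complete".*

We outline the argument here and give the details in Appendix A. That (d) implies (a) follows by taking $L(r,y)=-K_r(y)$, and (a) clearly implies (b).

For (b) ⇒ (c), we use a form of the principle of Osband (1985) that needs no smoothness, in the spirit of Schervish (1989) and Steinwart et al. (2014). Locally, a difference of expected losses must be an integral of $p'$ against a positive measure. This integral cannot always be written as the integral of $p$ against a function, so we obtain nonzero null generalized functions. Integrating twice turns a suitable combination of them into a null statistic.

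The implication (c) ⇒ (d) rests on the following inequality, whose constant does not depend on the number of components in $f$.

**Lemma 2.** *Let $w>0$ be a statistic and let $Z$ be a null statistic with $|Z|\le w$. Let $g$ be any component and $x\in\mathcal Y$. Then every finite linear combination $f$ of components satisfies*
$$2\,|f(x)|\,\Bigl|\int_{y\le x}Zg\,\Bigr|\;\le\; g(x)\int|f|\,w .\tag{2}$$

When the integral on the left is nonzero, evaluation at $x$ is continuous in a weighted $L^1$ norm, and the Hahn–Banach theorem supplies $K_x$. The proof of (2) counts sign changes, as in the classical Chebyshev–Markov–Stieltjes inequalities (Krein and Nudelman 1977). The idea that a non-dense span of exponentials has extra regularity goes back to Clarkson and Erdős (1943). The closest result we know is that of Borwein and Erdélyi (1995), who relate non-density of a Markov system in the uniform norm to a bound on derivatives over a subinterval.

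We now make the criterion explicit. For gamma components with integer rates, the Müntz–Szász theorem and Theorem 1 show that the mode is elicitable exactly when the reciprocals of the rates are summable. For Gaussians the answer is as follows.

**Theorem 2.** *In the Gaussian case, let $\lambda_-=\inf\Lambda$ and $\lambda_+=\sup\Lambda$, possibly infinite. The mode is elicitable on $\mathcal Q_\Lambda$ if and only if both of the following hold.*

*(i) $\Lambda$ has no accumulation point in $(\lambda_-,\lambda_+)$.*

*(ii) For each $e\in\{\lambda_-,\lambda_+\}\cap\Lambda$, the sum of $|\lambda-e|$ over the $\lambda\in\Lambda$ in some neighborhood of $e$ is finite.*

In particular, the mode is elicitable whenever each bounded interval contains finitely many means, however quickly their spacing shrinks. It is not elicitable when $\Lambda$ is an interval. For a short interval the mixtures are strictly log-concave (see Section 4), so this implies Theorem 1 of Heinrich-Mertsching and Fissler (2022). A single component can decide the matter: the mode is elicitable for $\Lambda=\{1,\frac12,\frac13,\dots\}$, but not once the mean $0$ is added.

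For bounded losses, the spacing does matter.

**Theorem 3.** *In the Gaussian case, let $\Lambda=\{\pm\lambda_j:j\ge1\}$, where $0<\lambda_1<\lambda_2<\cdots$ tends to infinity and $\lambda_j^2/j\to c\in[0,\infty]$. Some bounded loss elicits the mode on $\mathcal Q_\Lambda$ if $c>4\pi$, or if $\lambda_j^2=4\pi j$ for all $j$. No bounded loss does so if $c<4\pi$.*

Given Theorem 1, these two results are statements about the completeness of translates of a Gaussian. That is a classical subject (see, for example, Zalik 1978), and we claim no novelty for the methods. Appendix A includes short proofs of the exact forms we need.

## 4 Implications for the Modal Interval and for Estimation

For $\varepsilon>0$, the *modal midpoint* is the maximizer of $r\mapsto\int_{r-\varepsilon}^{r+\varepsilon}p$. Whenever it is unique, it is elicited by the loss $\mathbf 1\{|r-y|>\varepsilon\}$. Dearborn and Frongillo (2020) show that it nevertheless shares the mode's failure of identifiability. For Gaussian mixtures with nearby means, the link between the two properties is exact.

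**Corollary 1.** *In the Gaussian case, suppose that $\Lambda$ has diameter less than $2$, and let $\varepsilon>0$. The modal midpoint is identifiable on $\mathcal Q_\Lambda$ if and only if the mode is elicitable on $\mathcal Q_\Lambda$.*

*Proof.* For a mixture $p$, the quantity $1+(\log p)''(y)$ is the posterior variance of $\lambda$ given $y$, which is less than one. So $p$ is strictly log-concave, and its modal midpoint is the only $r$ at which $\rho_r(p)=p(r+\varepsilon)-p(r-\varepsilon)$ vanishes. If the mode is elicitable, Theorem 1(d) gives the identification function $V(r,\cdot)=K_{r+\varepsilon}-K_{r-\varepsilon}$.

Conversely, let $V$ identify the modal midpoint, and take $r$ strictly between two means. Then $\rho_r$ takes both signs on the components, and has the same zeros among mixtures as $p\mapsto E_pV(r,Y)$. Mixing pairs of components of opposite sign shows that $E_pV(r,Y)=\kappa_r\rho_r(p)$ for a constant $\kappa_r\ne0$. Thus $V(r,\cdot)-\kappa_r(\delta_{r+\varepsilon}-\delta_{r-\varepsilon})$ annihilates every component. For three nearby values of $r$ these generalized functions have distinct atoms, so they are linearly independent. By Claim 2 in Appendix A the components are not complete, and Theorem 1 applies. ∎

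The impossibility results have been read as evidence against estimating the mode by empirical risk minimization. On a known grid, however, one fixed loss estimates the mode at the parametric rate, with no bound on the number of components.

**Corollary 2.** *In the Gaussian case, let $p\in\mathcal Q_{h\mathbb Z}$ have mode $m$ with $p''(m)<0$, and let $Y_1,Y_2,\dots$ be independent with density $p$. Let $\hat r_n$ be a measurable choice of minimizer of $R_n(r)=\frac1n\sum_{i\le n}L_h(r,Y_i)$. Then $\hat r_n\to m$ almost surely, and $\sqrt n(\hat r_n-m)$ is asymptotically normal with mean zero and variance $E_p[(\partial_rL_h(m,Y))^2]/p''(m)^2$.*

*Proof.* The translates of $k_h$ are uniformly bounded and uniformly Lipschitz, so their sample means converge uniformly, almost surely. By (1), $R_n$ and its first two derivatives converge uniformly to $-p$, $-p'$ and $-p''$. Hence minimizers exist for large $n$ and converge to $m$. The mean value theorem gives
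$$0=R_n'(m)-(p''(m)+o(1))(\hat r_n-m).$$
The summands of $R_n'(m)$ are bounded and have mean $-p'(m)=0$, so the central limit theorem finishes the proof. ∎

## 5 Discussion

Theorem 1 is specific to one dimension. The standard Gaussians in the plane with means in $\mathbb R\times\{0\}$ are not complete. Yet the mode of their mixtures is not elicitable, since integrating out the second coordinate would give a loss for $\mathcal Q_{\mathbb R}$. Products of the functions in (1) do handle rectangular grids, and it would be interesting to find the right criterion in the plane. The same question arises on the line when the components have different variances, where our count of sign changes fails.

The losses given by Theorem 1 are not explicit. We do not know whether they can always be chosen smooth in the report, as on a grid. Finally, Corollary 2 assumes that the means lie exactly on the grid. For other mixtures the spacing $h$ acts as a tuning parameter, and one could ask how the resulting estimator compares with the modal midpoint.

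## A Omitted Proofs

Let $\mathcal T$ be the space of generalized functions on $\mathcal Y$ of the form
$$T=K+\mu_0+\mu_1',$$
where $K$ is a statistic and $\mu_0,\mu_1$ are finite signed measures with compact support in $\mathcal Y$. We write
$$\langle T,f\rangle=\int Kf+\int f\,d\mu_0-\int f'\,d\mu_1,$$
and call $T$ null if $\langle T,g_\lambda\rangle=0$ for all $\lambda\in\Lambda$.

**Claim 1.** *Let $T\in\mathcal T$ be null, let $g=g_{\lambda_0}$ be a component, and let $G$ be the primitive of $gT$ that tends to zero at the left end of $\mathcal Y$. Then $G$ also tends to zero at the right end, and*
$$\int G(y)e^{(\lambda-\lambda_0)y}\,dy=0\qquad\text{for all }\lambda\in\Lambda\setminus\{\lambda_0\},$$
*with absolute convergence.*

Here $G$ is the sum of the measure $g\mu_1$ and a bounded function, and the integral is read accordingly.

*Proof.* Extend $gT$ by zero to $\mathbb R$. Its total mass is zero, so
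$$G=(gT)*\mathbf 1_{[0,\infty)}=-(gT)*\mathbf 1_{(-\infty,0)} .$$
This shows that $G$ tends to zero at both ends of $\mathcal Y$ and vanishes outside it. Put $\kappa=\lambda-\lambda_0$. Use the first expression if $\kappa<0$ and the second if $\kappa>0$. In either case Fubini's theorem gives absolute convergence and the value $-\kappa^{-1}\langle T,ge^{\kappa y}\rangle$. This is zero because $ge^{\kappa y}$ is a multiple of $g_\lambda$. ∎

**Claim 2.** *If $\mathcal T$ contains three linearly independent null elements, then the components are not complete. If the parts $K$ of these elements are bounded, then the components are not boundedly complete.*

*Proof.* We may assume that $\Lambda$ is infinite. Choose $\lambda_0\in\Lambda$ with elements of $\Lambda$ on both sides of it. For null $T$, put $DT=G/g$, with $g$ and $G$ as in Claim 1. The map $D$ is linear, and it is injective because $T=(g\,DT)'/g$.

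By Claim 1, $DT$ is integrable against every $g_\lambda$ with $\lambda\ne\lambda_0$, with integral zero. It is also integrable against $g$, since $1\le e^{\kappa y}+e^{\kappa'y}$ when $\kappa<0<\kappa'$. So $DT\in\mathcal T$, and $DT$ is null as soon as the single linear condition $\langle DT,g\rangle=0$ holds. Moreover, $DT$ is the sum of the measure $\mu_1$ and a locally bounded function. Hence $D^2T$, when defined, is a locally bounded function.

A three-dimensional space of null elements contains some $T\ne0$ with $\langle DT,g\rangle=0$ and $\langle D^2T,g\rangle=0$. Then $D^2T$ is a nontrivial null statistic.

Now suppose that $K$ is bounded. Near the left end of $\mathcal Y$,
$$|DT(y)|\le\|K\|_\infty\,\frac1{g(y)}\int_{t\le y}g(t)\,dt .$$
The right side is nondecreasing in $y$ because $g$ is log-concave, so $DT$ is bounded near the left end. The right end is symmetric. Applying this twice shows that $D^2T$ is bounded. ∎

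We will also use the standard fact that a nontrivial combination of $n$ distinct real exponentials has at most $n-1$ real zeros, counted with multiplicity. Consequently, given $l\le n-1$ distinct points, some combination of $l+1$ of these exponentials changes sign at those points and has no other zeros.

**Proof of Lemma 2.** We may take $\Lambda$ to be finite, with $n$ elements. Write $g=g_{\lambda_0}$, and give the span $U$ of the components the norm $\|f\|=\int|f|w$. Let $f_*$ maximize $f(x)$ over the unit ball of $U$, and put $\gamma=1/f_*(x)>0$. Then
$$\gamma|f(x)|\le\|f\|\qquad\text{for all }f\in U,\tag{3}$$
with equality at $f_*$. It suffices to show that $2|B|\le\gamma g(x)$, where $B=\int_{y\le x}Zg$.

Let $s=\operatorname{sign}f_*$. For $f\in U$, the function $t\mapsto\|f_*+tf\|-\gamma(f_*+tf)(x)$ has a minimum at $t=0$. It is differentiable there because $f_*$ has finitely many zeros. Hence $\int swf=\gamma f(x)$, and $T=sw-Z-\gamma\delta_x$ is null. By Claim 1, the function
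$$G(t)=\int_{y\le t}(sw-Z)g\;-\;\gamma g(x)\mathbf 1\{t\ge x\}$$
tends to zero at both ends of $\mathcal Y$ and is orthogonal to $n-1$ distinct exponentials. We will show that its jump at $x$ crosses zero:
$$G(x-)\ge0\ge G(x).\tag{4}$$

The sign changes of $f_*$ cut $\mathcal Y$ into consecutive open intervals $J_0,\dots,J_q$, with $q\le n-1$ and alternating signs $s_0,\dots,s_q$. The point $x$ lies in one of them, say $J$, whose sign is positive. Since $|Z|\le w$, the function $s_iG$ is nondecreasing on $J_i$, apart from the downward jump at $x$. If $q=0$, then (4) follows because $G$ tends to zero at both ends.

Suppose that $q\ge1$ and that (4) fails. We first check that:

1. $s_0G\ge0$ on $J_0$, and $s_qG\le0$ on $J_q$.
2. For $0<i<q$ there is a point $z_i$ in the closure of $J_i$ such that, on $J_i$, we have $s_iG\le0$ to the left of $z_i$ and $s_iG\ge0$ to the right.

On intervals other than $J$, these statements follow from monotonicity and the limits at the ends. For $J$, the failure of (4) leaves two cases.

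- If $G(x-)$ and $G(x)$ are both negative, then $J\ne J_0$. On $J$, the function $G$ is negative up to and including $x$, and nondecreasing afterwards.
- If both are positive, then $J\ne J_q$. On $J$, the function $G$ is nondecreasing before $x$, and positive from $x$ onwards.

In each case the required statement holds on $J$.

Thus $G$ alternates weakly in sign at the points $z_1\le\dots\le z_{q-1}$. Delete any pair of these points that coincide. At most $n-2$ points remain, so there is a combination $u$ of the $n-1$ exponentials that has finitely many zeros and satisfies $Gu\ge0$ almost everywhere. Since $\int Gu=0$, we get $G=0$ almost everywhere. This contradicts the jump of $G$ at $x$, and proves (4).

Put $A=\int_{y\le x}swg$. Then (4) says that $0\le A-B\le\gamma g(x)$. Replacing $Z$ by $-Z$ gives $0\le A+B\le\gamma g(x)$. Hence $2|B|\le\gamma g(x)$, and (2) follows from (3). ∎

**Proof of Theorem 1.** It remains to prove (c) ⇒ (d) and (b) ⇒ (c). We treat the bounded versions at the same time.

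*(c) ⇒ (d).* Fix $x\in\mathcal Y$ and a nontrivial null statistic $Z$. We first arrange that
$$\int_{y\le x}Zg\ne0\quad\text{for some component }g.\tag{5}$$
If (5) fails, then $Z\mathbf 1\{y\le x\}$ and $Z\mathbf 1\{y>x\}$ are both null. One of them is nontrivial. By symmetry we may assume that it is the first, and we rename it $Z$.

Let $e\le x$ be the right endpoint of the essential support of $Z$, and fix a component $g$. There are points $x'<e$ arbitrarily close to $e$ with $\int_{y\le x'}Zg\ne0$. Choose one so that $t=x-x'>0$ satisfies $e+t\in\mathcal Y$. Define
$$\tilde Z(y)=Z(y-t)\,\frac{b(y-t)}{b(y)}$$
when $y-t\in\mathcal Y$, and $\tilde Z(y)=0$ otherwise. For all $z$ and all $\lambda\in\Lambda$,
$$\int_{y\le z+t}\tilde Zg_\lambda=e^{\lambda t}\int_{y\le z}Zg_\lambda .$$
So $\tilde Z$ is null and satisfies (5). By log-concavity, $b(y-t)/b(y)$ increases with $y$, so it is at most $b(e)/b(e+t)$ on the support of $\tilde Z$. Thus $\tilde Z$ is bounded if $Z$ is.

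Now assume (5) and put $w=1+|Z|$. By Lemma 2, $f\mapsto f(x)$ is a bounded linear functional on the span of the components in $L^1(w\,dy)$. By the Hahn–Banach theorem there is a bounded function $k$ with $f(x)=\int kwf$ on this span. The statistic $K_x=kw$ satisfies (d), and it is bounded if $Z$ is.

*(b) ⇒ (c).* Let $L$ be a loss as in (b), and write $\ell_r(f)=\int L(r,y)f(y)\,dy$. We will not normalize mixtures, since scaling changes neither the mode nor the minimizer.

Fix two components $g$ and $\bar g$, where the mode $m$ of $g$ is smaller than that of $\bar g$. Choose a compact interval $N$ around $m$ on which $g''<0$ and $\bar g'>0$. Call a mixture $p$ *regular* if $p''<0$ on $N$ and $\sup_{\mathcal Y\setminus N}p<p(m)$. If a regular mixture has a critical point in $N$, that point is its unique mode. As the components are bounded, there is $t_0>0$ such that $g+t\bar g$ is regular for all $t\in[0,t_0]$.

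For a mixture $f$ and $r\in N$, put
$$\tau_f(r)=-f'(r)/\bar g'(r),$$
so that $r$ is a critical point of $f+\tau_f(r)\bar g$. We have $\tau_g(m)=0$ and $\tau_g'(m)>0$. So there is a nondegenerate compact interval $I\subset N$ on which $\tau_g$ is strictly increasing with values in $(0,t_0)$.

Fix $\lambda\in\Lambda$, and let $f=g+\eta g_\lambda$ with $\eta\ge0$. If $\eta$ is small enough, then $\tau_f$ maps $I$ into $(0,t_0)$, and $f+t\bar g$ is regular for all $t\in[0,t_0]$. For each $r\in I$, the mixture $f+\tau_f(r)\bar g$ then has at most three components and has mode $r$.

Put $H(r)=-\ell_r(\bar g)$. For $r<s$ in $I$, compare the two reports under the mixtures with modes $r$ and $s$. This gives
$$\tau_f(r)\,\bigl(H(s)-H(r)\bigr)<\ell_s(f)-\ell_r(f)<\tau_f(s)\,\bigl(H(s)-H(r)\bigr).\tag{6}$$
Taking $\eta=0$ shows that $H$ is strictly increasing on $I$. Since $\tau_f$ is continuous, summing (6) over finer and finer partitions of $[r,s]$ gives the Riemann–Stieltjes integral
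$$\ell_s(f)-\ell_r(f)=\int_r^s\tau_f\,dH=-\int f'\,d\mu_{r,s}.\tag{7}$$
Here $\mu_{r,s}$ is the nonzero positive measure on $[r,s]$ that represents the functional $u\mapsto\int_r^s(u/\bar g')\,dH$ on continuous functions. It does not depend on $\lambda$. Equation (7) holds for $\eta=0$ and for some $\eta>0$, so by linearity it holds for $f=g_\lambda$. Therefore
$$T_{r,s}=L(s,\cdot)-L(r,\cdot)-\mu_{r,s}'$$
is a null element of $\mathcal T$.

Next, every nondegenerate subinterval of $I$ contains points $r<s$ for which $\mu_{r,s}'$ is not an integrable function. Suppose otherwise. Then each $\mu_{r,s}$ in the subinterval has a density that is continuous on $\mathcal Y$ and vanishes outside $(r,s)$. For $r<t<s$ we have $\mu_{r,s}=\mu_{r,t}+\mu_{t,s}$, so the density of $\mu_{r,s}$ vanishes at $t$. As $t$ is arbitrary, $\mu_{r,s}=0$, a contradiction.

Choose such pairs in three disjoint closed subintervals of $I$. Each of the resulting $T_{r,s}$ fails to be a locally integrable function near its own subinterval, and is one elsewhere. They are therefore linearly independent, and Claim 2 gives (c) in both versions. ∎

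**Proof of Theorem 2.** For a function $\nu$, write $\hat\nu(z)=\int\nu(y)e^{zy}dy$. Taking $\nu=Z\varphi$ in Theorem 1, the mode is elicitable exactly when there is a nontrivial $\nu$ such that $\hat\nu$ converges absolutely and vanishes at every point of $\Lambda$.

For such a $\nu$, the transform $\hat\nu$ is analytic and not identically zero on the strip $\lambda_-<\operatorname{Re}z<\lambda_+$. This gives (i). If $\lambda_+\in\Lambda$, then $\hat\nu$ is bounded on a small disc in the strip tangent to its edge at $\lambda_+$. The Blaschke condition for the zeros in this disc gives (ii). The same argument applies at $\lambda_-$.

Conversely, assume (i) and (ii). Split $\Lambda$ at a point of $(\lambda_-,\lambda_+)$ into a lower part $\Lambda_-$ and an upper part $\Lambda_+$. It suffices to find a nontrivial $\nu_+$ supported in $[0,\infty)$ whose transform converges absolutely on $\Lambda$ and vanishes on $\Lambda_+$. Indeed, symmetry then gives a corresponding $\nu_-$ for $\Lambda_-$, and $\nu=\nu_+*\nu_-$ has the transform $\hat\nu_+\hat\nu_-\not\equiv0$.

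If $\Lambda_+$ is finite, linear algebra gives a bounded, compactly supported $\nu_+$. Otherwise, list $\Lambda_+\setminus\{\lambda_+\}$ as $\lambda_1<\lambda_2<\cdots$, a sequence tending to $\lambda_+$. There are two cases.

First suppose $\lambda_+\notin\Lambda$. Let $\nu_0=\mathbf 1_{(0,1)}$. Inductively choose bounded functions $\nu_j$ with compact support in $(1,\infty)$ such that
$$\hat\nu_j(\lambda_i)=0\quad(1\le i<j),\qquad \hat\nu_j(\lambda_j)=-\sum_{i<j}\hat\nu_i(\lambda_j).$$
These conditions are preserved when $\nu_j$ is replaced by $e^{-\lambda_jt}\nu_j(\cdot-t)$. Taking $t$ large, we may assume that $\int|\nu_j|e^{\lambda_{j-1}y}dy\le2^{-j}$ for $j\ge2$. Every element of $\Lambda$ lies below some $\lambda_j$, so $\nu_+=\sum_j\nu_j$ has the required properties.

Now suppose $\lambda_+\in\Lambda$, so that the numbers $a_j=\lambda_+-\lambda_j$ are summable. The function
$$\Phi(z)=\frac{z^2}{(1+z)^4}\prod_j\frac{z-a_j}{z+a_j}$$
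belongs to the Hardy space $H^2$ of the right half-plane. At $z=i\omega\ne0$, the product has modulus one and its derivative has modulus at most $2\omega^{-2}\sum_ja_j$. So $\omega\mapsto\Phi(i\omega)$ is Lipschitz, and both it and its derivative are square integrable.

By the Paley–Wiener theorem, $\Phi(z)=\int_0^\infty k(y)e^{-zy}dy$ with $(1+y)k\in L^2$, and hence $k\in L^1$. This transform vanishes at each $a_j$, and by continuity at $0$. Take $\nu_+(y)=k(y)e^{-\lambda_+y}$. ∎

**Proof of Theorem 3.** By Theorem 1, we must decide whether there is a nontrivial bounded null statistic. Write $z=u+iv$, and note that
$$v^2/2=\bigl(|z|^2-\operatorname{Re}z^2\bigr)/4.\tag{8}$$

Suppose $c>4\pi$, and fix $c'\in(4\pi,c)$. Define
$$F(z)=e^{-z^2/4}\prod_j\bigl(1-z^4/\lambda_j^4\bigr).$$
Since $\lambda_j^2\ge c'j$ for large $j$, the product formula for $\sinh$ bounds the product by $Ce^{\pi|z|^2/c'}$. By (8),
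$$|F(z)|\le Ce^{v^2/2-\eta|z|^2},\qquad \eta=\tfrac14-\tfrac\pi{c'}>0 .$$
Hence $Z(y)=\int F(y+iv)\varphi(v)\,dv$ is real and bounded. By the mean value property of $F$ on circles,
$$\int Zg_\lambda=\iint F(\lambda+u+iv)\varphi(u)\varphi(v)\,du\,dv=F(\lambda)$$
for all real $\lambda$. So $Z$ is null, and it is nontrivial because $F(0)=1$.

If $\lambda_j^2=4\pi j$, take $Z(y)=\sin(y^2/2-\pi/8)$. A Gaussian integral gives
$$\int Zg_\lambda=2^{-1/4}e^{-\lambda^2/4}\sin(\lambda^2/4),$$
which vanishes on $\Lambda$.

Finally, suppose $c<4\pi$, and let $Z$ be bounded, null and nontrivial. The entire function $F(z)=\int Z(y)\varphi(y-z)\,dy$ is not identically zero, and $|F(z)|\le\|Z\|_\infty e^{v^2/2}$. The function
$$\Psi(\zeta)=e^{\zeta/4}F\bigl(\sqrt{\zeta+1}\bigr)$$
is analytic on the closed right half-plane, where (8) gives $|\Psi(\zeta)|\le Ce^{|\zeta|/4}$. It vanishes at $a_j=\lambda_j^2-1$ for all large $j$. For a nonzero function with this growth, Carleman's formula (Boas 1954, Section 1.2) gives
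$$\sum_{1\le a_j\le R}\Bigl(\frac1{a_j}-\frac{a_j}{R^2}\Bigr)\le\frac{\log R}{4\pi}+O(1)\qquad(R\to\infty).$$
Fix $c'\in(c,4\pi)$. We have $a_j\le c'j$ for large $j$, and each summand is nonnegative and decreasing in $a_j$. The left side is therefore at least $(\log R)/c'-O(1)$, a contradiction. ∎
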